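# Sharp Memory Requirements for Predicting Mixing Processes under a Spectral Norm Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider one-step prediction of a stationary, strongly mixing process with values in $[-1,1]$, and ask how much the mean-squared error increases when the infinite past is replaced by the last $p$ values. We assume that the conditional mean given the infinite past has a bounded spectral norm in the sense of Barron, a condition that treats near and distant lags alike. The worst-case increase has exact order $(\ln p)^{2/\beta}/p^2$ at mixing rate $\exp(-cj^\beta)$, exact order $p^{-2\gamma/(\gamma+1)}$ at mixing rate $j^{-\gamma}$ with $\gamma>1$, and exact order $(k/p)^2$ for $k$-dependent processes with $k\le p$. If a spectral moment of order $s\ge1$ is bounded, the last rate becomes $(k/p)^{\min\{2s,3\}}$, so smoothness shortens the memory only up to $s=3/2$. Finally, for $s=1$ and $\beta\ge1/2$, the minimax risk of estimators with memory $p\le N$ based on $N$ observations is $p^{-2}+N^{-1/2}$, up to powers of $\ln N$.

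KEY WORDS: Time series prediction, infinite memory, strong mixing, spectral norm, one-dependent processes, minimax lower bounds.

## I Introduction

Forecasters and predictive coders work from a window of finite length, while the best predictor may involve the whole past. Let $\{X_i\}_{i=-\infty}^{\infty}$ be a stationary process with values in $[-1,1]$. For $1\le p\le\infty$, let $m_p$ be the conditional mean of $X_0$ given the preceding $p$ values. The cost of a window of length $p$ is

$$r(m_p,m_\infty)=E[m_p-m_\infty]^2=E[X_0-m_p]^2-E[X_0-m_\infty]^2. \tag{1}$$

Modha and Masry [12] constructed estimators of $m_\infty$ for exponentially strongly mixing processes. They obtained rates of convergence when $m_\infty$ has a finite but unknown memory, and only consistency when the memory is infinite. The missing ingredient, which they point out after their Theorem 4.3, is a rate for (1).

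Mixing alone gives no uniform rate (Remark 6.2). We therefore add the regularity condition under which [12] studies neural networks, namely a bound on Barron's spectral norm [4], and we allow the memory to be infinite. This condition is invariant under permutations of the lags, so it too gives no rate by itself. We determine what the two conditions give together.

1. Under the exponential mixing assumption of [12], with exponent $\beta$, the largest possible value of (1) has order $(\ln p)^{2/\beta}/p^2$. We also find the exact order under finite dependence and under summable polynomial mixing (Corollary 3.1).

2. For $k$-dependent processes whose predictor has a bounded spectral moment of order $s\ge1$, the largest value has order $(k/p)^{\min\{2s,3\}}$ for $p\ge k$. Even infinitely smooth additive predictors cannot improve the exponent $3$ (Theorems 4.1 and 4.2, and Corollary 4.1).

3. For $s=1$ and $\beta\ge1/2$, the best rate of estimation that holds uniformly over all memories, finite or infinite, is $N^{-1/2}$. A window of length $N^{1/4}$ is necessary and sufficient to attain it. Both statements hold up to logarithmic factors (Theorem 5.1).

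The upper bounds rest on a pigeonhole argument. Among the first $p$ lags there is a stretch on which the predictor depends very little. Once this stretch is deleted, mixing disconnects everything beyond it from $X_0$.

A matching example must instead pass information along an unbroken chain of $\ell$ observations. It must start such a chain at every instant, and the overlapping chains must not create long-range dependence. We achieve this by using partition functions of nonoverlapping intervals, with signed weights, as probability densities. These are positive when the weights are a small multiple of $1/\ell$, which is also the size that the spectral norm allows. Earlier work is discussed in Remark 6.1.

Section II fixes the notation and assumptions. Sections III, IV, and V state the three groups of results. Section VI discusses them, and Section VII contains all proofs.

## II Preliminaries

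All processes are stationary and take values in $[-1,1]$. The strong mixing coefficient is

$$\alpha(j)=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_i,\,i\le0),\ B\in\sigma(X_i,\,i\ge j)\big\}.$$

**ASSUMPTION 2.1 (mixing envelope)** *We have $\alpha(j)\le a(j)$ for all $j\ge1$, where $a$ is one of the following, with positive constants $\bar\alpha,c,\beta$.*

- *(D) $a(j)=1/4$ for $j\le k$ and $a(j)=0$ for $j>k$, where $k\ge1$. This is $k$-dependence.*
- *(E) $a(j)=\bar\alpha\exp(-cj^\beta)$. This is the assumption of [12].*
- *(P) $a(j)=\bar\alpha j^{-\gamma}$, where $\gamma>1$.*

Write $|w|=\sum_j|w_j|$. For $s\ge1$, let $\Gamma_{s,q}(C)$ consist of the real functions on $[-1,1]^q$ of the form

$$f(x)=f(0)+\int_{\mathbf R^q}(e^{iw\cdot x}-1)\,\mu(dw),\qquad \int\max\{|w|,|w|^s\}\,|\mu|(dw)\le C. \tag{2}$$

Here $\mu$ is a complex measure, whose total variation may be infinite near the origin. Put $\Gamma_s(C)=\bigcup_q\Gamma_{s,q}(C)$. We evaluate functions at $x_j=X_{-j}$ and call $j$ the *lag*. The norm and inner product of $L^2(P)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $r(f,g)=\|f-g\|^2$.

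**ASSUMPTION 2.2 (bounded spectral moment)** *For given $s\ge1$ and $C\ge1$, the predictor $m_\infty$ lies in the $L^2(P)$ closure of $\Gamma_s(C)$.*

With $s=1$, this holds under Assumptions 3.2 and 3.3 of [12] whenever $C_q\le C$, whatever the memory $q$. By martingale convergence, it also holds under Assumption 6.1 of [12] whenever $\sup_pC_p\le C$.

Let $\Delta_s(p)$ be the supremum of $r(m_p,m_\infty)$ over all processes satisfying Assumptions 2.1 and 2.2. The positive constants $K$ and $\kappa$ may change from line to line. They, and the constants implicit in $\asymp$, may depend on $s,C,\bar\alpha,c,\beta,\gamma$, but never on $p$, $k$, or $N$.

## III Predictors with a Bounded Spectral Norm

### A An Upper Bound

**THEOREM 3.1 (approximation error)** *Suppose that Assumption 2.2 holds with $s=1$. Then, for all integers $p,k\ge1$,*

$$r(m_p,m_\infty)\le\inf_{h\in\Gamma_{1,p}(C)}r(h,m_\infty)\le4C^2\Big\{\frac{k^2}{p^2}+\frac{80}{p}\sum_{j=k+1}^{k+p}\alpha(j)\Big\}.$$

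The proof is in Sub-section VII.A.

### B A Matching Example

**THEOREM 3.2 (extremal process)** *Let $s\ge1$, $1\le k\le p$, and $0<\delta\le\frac1{100}\big(\frac{k}{6sp}\big)^s$. There is a stationary process with bounded finite-dimensional densities such that:*

*(a) $\alpha(j)\le\delta$ for $j\le k$, and $\alpha(j)=0$ for $j>k$;*

*(b) $m_q\in\Gamma_s(1)$ for every finite $q$, so that Assumption 2.2 holds;*

*(c) any $p+1$ consecutive values are independent and uniform on $[-1,1]$, yet $r(m_p,m_\infty)\ge\delta^2/20$.*

The construction is in Sub-section VII.C.

**COROLLARY 3.1 (exact orders)** *For $p\ge2$,*

$$\Delta_1(p)\asymp\begin{cases}(k/p)^2&\text{under (D), if }p\ge k,\\ (\ln p)^{2/\beta}/p^2&\text{under (E)},\\ p^{-2\gamma/(\gamma+1)}&\text{under (P)}.\end{cases}$$

The proof is in Sub-section VII.E.

## IV Smoother Predictors

We now ask how much is gained from $s>1$.

**THEOREM 4.1 (higher spectral moments)** *Suppose that Assumption 2.2 holds. Then, for $1\le k\le p$ and an absolute constant $K$,*

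$$r(m_p,m_\infty)\le KC^2\big\{(k/p)^{\min\{2s,3\}}+\alpha(k+1)\big\}.$$

Theorem 3.2 accounts for the exponent $2s$. The exponent $3$ comes from a different example.

**THEOREM 4.2 (saturation)** *There is a periodic $C^\infty$ function $\phi$ with the following property. For every $s\ge1$ and $1\le k\le p$, some $k$-dependent process satisfies Assumption 2.2 with $C=1$, has an additive predictor $m_\infty=\sum_jc_j\phi(X_{-j})$, and obeys*

$$r(m_p,m_\infty)\ge\kappa\,(k/p)^3.$$

**COROLLARY 4.1** *Let $p\ge2$.*

*(a) Under (D), $\Delta_s(p)\asymp(k/p)^{\min\{2s,3\}}$ for all $s\ge1$ and $p\ge k$.*

*(b) Under (E), $\Delta_s(p)\asymp(\ln p)^{2s/\beta}/p^{2s}$ for $1\le s\le3/2$.*

*(c) Under (E) with $\bar\alpha\ge e^c/4$, we have $\kappa p^{-3}\le\Delta_s(p)\le K(\ln p)^{3/\beta}p^{-3}$ for $s>3/2$.*

These results are proved in Sub-sections VII.B, VII.D, and VII.E.

## V Estimation with a Limited Memory

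An *estimator with memory $p$* maps $X_1,\dots,X_N$ to a function $\hat m$ of $p$ lags. As in [12], the loss $r(\hat m,m_\infty)$ is computed on an independent copy of the process. Let $\mathcal R(N,p)$ be the minimax value of $E[r(\hat m,m_\infty)]$ over such estimators and over all processes satisfying (E) and Assumption 2.2 with $s=1$.

**THEOREM 5.1 (minimax risk)** *For all sufficiently large $N$ and all $2\le p\le N$,*

$$\mathcal R(N,p)\ge\kappa\Big\{\frac{(\ln p)^{2/\beta}}{p^2}+\frac1{\sqrt N\ln N}\Big\}.$$

*If $\beta\ge1/2$, then also*

$$\mathcal R(N,p)\le K(\ln N)^7\Big\{\frac1{p^2}+\frac1{\sqrt N}\Big\}.$$

The proof is in Sub-section VII.F.

**REMARK 5.1 (comparison with memory-universality)** Theorem 3.2 of [12] gives the rate $(\ln N/N)^{\beta/(2\beta+2)}$ for each fixed finite memory. For $\beta\ge1/2$, Theorem 5.1 gives a faster rate that is uniform in the memory and includes infinite memory. It also shows that the exponent $1/2$ cannot be increased in any such uniform statement. The lower bound covers data-driven choices of memory, with $p$ the largest memory searched. For instance, a search over $\log N$ lags has only a logarithmic rate in the worst case.

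## VI Discussion

**REMARK 6.1 (related works)**

- For best *linear* predictors, the analogue of (1) is governed by the spectral density; see Baxter [5] and the survey of Babayan and Ginovyan [3]. That theory does not apply to nonlinear conditional means.
- The closest nonlinear result known to us is that of Sharan, Kakade, Liang, and Valiant [14]. It bounds the excess logarithmic loss by $I/p$, where $I$ is the mutual information between past and future. For a $k$-dependent process on a fixed finite alphabet, this makes (1) of order at most $k/p$. Under a spectral norm bound, Theorem 3.1 gives the square of that rate, with no condition on the alphabet or on $I$.
- Meir [11] and Alquier and Wintenberger [2] prove oracle inequalities for predictors with a selected memory, in which the approximation error remains as a term. Doukhan and Wintenberger [7] deduce weak dependence from the decay of Lipschitz coefficients along the lags. We assume no such decay.
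- The positivity argument in Lemma 7.1 is the usual ratio induction for hard-core partition functions; see Shearer [15] and Scott and Sokal [13]. Defining a one-dependent process algebraically through its block laws goes back to Aaronson, Gilat, Keane, and de Valk [1]. What we add is control of the predictor's spectral moments and of the maximal correlation.
- The averaging of cuts in Theorem 4.1 is modeled on the cutoff argument for Caccioppoli's inequality. Theorem 4.2 combines a nearly noninvertible moving average with the van Trees argument [8].
- The term $N^{-1/2}$ is familiar for neural network classes with independent data; see Yang and Barron [17] and Klusowski and Barron [10]. Our upper bound separates martingale noise from a one-sided comparison of norms, as do Ziemann and Tu [18]. Lemma 7.3 uses a variant of Maurey's sampling argument.

**REMARK 6.2 (both assumptions are needed)** Let $|X_t|\in[1/2,1]$ encode $p+1$ fresh fair signs $B_{t,1},\dots,B_{t,p+1}$, and give $X_t$ the sign $\prod_{j=1}^{p+1}B_{t-j,j}$. Each $B_{t,j}$ enters exactly one product. Hence deleting one observation makes the two sides independent, while $m_p=0$ and $|m_\infty|\ge1/2$.

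In the other direction, the $\pm1$-valued process with conditional mean $\frac12\sin(\pi X_{-p-1}/2)$ satisfies Assumption 2.2 with $s=C=1$ and has $r(m_p,m_\infty)=1/4$.

**REMARK 6.3 (what remains open)** The lower bounds are worst-case statements, and the examples depend on $p$ or $N$. We have not closed the logarithmic gaps in Corollary 4.1(c) and Theorem 5.1, nor determined the minimax exponent for $\beta<1/2$.

## VII Derivations

We use the following covariance inequality, obtained from [9, Theorem A.5] by separating real and imaginary parts. If the complex variables $\zeta$ and $\xi$ depend on the times $\le t$ and $\ge t+j$, respectively, then

$$|E\xi\zeta-E\xi\,E\zeta|\le16\,\alpha(j)\,\|\xi\|_\infty\|\zeta\|_\infty. \tag{3}$$

In Sub-sections A and B, we fix $0<\varepsilon\le1$ and $f\in\Gamma_s(C)$ with $\|f-m_\infty\|\le\varepsilon$. Since $|f-f(0)|\le C$ on the cube and $|Ef|\le2$, we have $|f(0)|\le3C$ and $|f|\le4C$. The frequencies $w$ in (2) are padded with zeros.

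### A Proof of Theorem 3.1

Put $b_j=\int|w_j|\,d|\mu|$, so that $\sum_jb_j\le C$. For a set $I$ of lags, put $e_I=\exp(i\sum_{j\in I}w_jX_{-j})$. Given $1\le u\le p$, define

$$g=f(0)+\int\big(e_{[1,u]}\,e_{(u+k,\infty)}-1\big)\,d\mu,\qquad h=f(0)+\int\big(e_{[1,u]}\,Ee_{(u+k,\infty)}-1\big)\,d\mu.$$

Thus $g$ is $f$ with $k$ arguments set to zero, and $h$ averages $g$ over the more distant arguments. Both are real and bounded by $4C$. Moreover, $h\in\Gamma_{1,p}(C)$ and

$$|f-g|\le A_u:=\sum_{j=1}^kb_{u+j}.$$

Consider the telescoping sum

$$e_{(u+k,\infty)}-1=\sum_{j>u+k}(e_{\{j\}}-1)\,e_{(j,\infty)}.$$

Its $j$th term is bounded by $|w_j|$ and depends only on lags $\ge j$. The variable $(X_0-h)e_{[1,u]}$ is bounded by $5C$ and depends only on $X_{-u},\dots,X_0$. Since $g-h$ is a function of the past, (3) gives

$$\langle m_\infty-h,g-h\rangle=E[(X_0-h)(g-h)]\le80CB_u,\qquad B_u:=\sum_{j>k}b_{u+j}\,\alpha(j).$$

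Consequently,

$$\|m_\infty-h\|^2\le\|m_\infty-g\|^2+2\langle m_\infty-h,g-h\rangle\le(A_u+\varepsilon)^2+160CB_u.$$

The average of $A_u$ over $1\le u\le p$ is at most $Ck/p$. Since $\alpha$ is nonincreasing, the average of $B_u$ is at most $(C/p)\sum_{j=k+1}^{k+p}\alpha(j)$. For some $u$, both $A_u$ and $B_u$ are at most twice their averages. Choose this $u$ and let $\varepsilon\to0$. The first inequality of the theorem holds because $m_p$ is the projection of $m_\infty$ onto the functions of $p$ lags. $\square$

### B Proof of Theorem 4.1

A single cut, as above, leaves an error of norm about $k/p$. We now let each frequency determine where it is cut. This makes the errors of different cuts nearly orthogonal, so that averaging reduces them.

The classes $\Gamma_s(C)$ decrease in $s$, so we may assume $1\le s\le3/2$. We may also assume that $n=\lfloor p/(2k)\rfloor\ge1$, since $r(m_p,m_\infty)\le1$.

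*Step 1: a decomposition.* Let block $v\ge1$ consist of the lags $(v-1)k+1,\dots,vk$. For a given $w$, let $\chi_v$ be the factor of $e^{iw\cdot x}$ belonging to this block, and let $w(v)$ be the sum of $|w_j|$ over the block. Write $\chi_{\le u}$ and $\chi_{>u}$ for the corresponding products.

Call the block *light* if $w(v)\le1/2$, and *heavy* otherwise. Put $(\lambda_v,b_v)=(1,w(v))$ for light blocks and $(\lambda_v,b_v)=(0,1)$ for heavy blocks. Then $\eta_v=\chi_v-\lambda_v$ satisfies $|\eta_v|\le b_v\le2w(v)$, and at most $2|w|$ blocks are heavy.

Substituting $\chi_v=\lambda_v+\eta_v$ successively for $v=u+1,u+2,\dots$ gives the finite expansion

$$e^{iw\cdot x}=\sum_{v\ge u}H_{u,v}\,\chi_{>v+1},\qquad H_{u,v}=\chi_{\le u}\,\eta_{u+1}\cdots\eta_v\,\lambda_{v+1}.$$

The $v$th term does not involve the observations in block $v+1$. Also,

$$|H_{u,v}|\le t_{u,v}:=b_{u+1}\cdots b_v\,\lambda_{v+1}.$$

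If $v+1$ is the $j$th light block after $u$, then $t_{u,v}\le2^{1-j}$ and $v+1-u\le j+2|w|$. In particular, $\sum_{v\ge u}t_{u,v}\le2$. Since $t_{u,v}=b_{u+1}t_{u+1,v}$ for $v>u$, we also get

$$\sum_{u\ge1}\sum_{v>u}(v-u)^{s-1}t_{u,v}\le2|w|\sum_{j\ge1}2^{1-j}(j+2|w|)^{s-1}\le16\max\{|w|,|w|^s\}. \tag{4}$$

For $v>u$, define

$$h_u=f(0)+\operatorname{Re}\int(H_{u,u}\,E\chi_{>u+1}-1)\,d\mu,\qquad Y_{u,v}=\operatorname{Re}\int H_{u,v}\,E\chi_{>v+1}\,d\mu,$$

and put

$$D_u=\operatorname{Re}\int\sum_{v\ge u}H_{u,v}\,(\chi_{>v+1}-E\chi_{>v+1})\,d\mu.$$

All integrands are $O(|w|)$, and

$$f=h_u+\sum_{v>u}Y_{u,v}+D_u. \tag{5}$$

The function $h_u$ depends on blocks $\le u$, and $Y_{u,v}$ depends on blocks $\le v$. With $y_{u,v}=\int t_{u,v}\,d|\mu|$, we have

$$|Y_{u,v}|\le y_{u,v},\qquad\sum_{v>u}y_{u,v}\le4C,\qquad|D_u|\le4C,\qquad|h_u|\le12C.$$

By (4), the set

$$\mathcal U=\Big\{1\le u\le n:\ \sum_{v>u}(v-u)^{s-1}y_{u,v}\le\tau\Big\},\qquad\tau=32C/n,$$

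has at least $n/2$ elements.

*Step 2: near orthogonality.* Let $\xi$ depend only on $X_0$ and blocks $\le u'$. Applying (3) to $\xi H_{u',v}$ and $\chi_{>v+1}-1$ for each $v\ge u'$ gives

$$|E\xi D_{u'}|\le32C\,\alpha(k+1)\,\|\xi\|_\infty.$$

For $u\le u'$, rewrite (5) as

$$D_u=(f-m_\infty)+(m_\infty-X_0)+\Big(X_0-h_u-\sum_{u<v\le u'}Y_{u,v}\Big)-\sum_{v>u'}Y_{u,v}.$$

The second term is orthogonal to $D_{u'}$. The third is an admissible $\xi$ bounded by $17C$. Hence

$$\langle D_u,D_{u'}\rangle\le-\sum_{v>u'}\langle Y_{u,v},D_{u'}\rangle+\vartheta,\qquad\vartheta=4C\varepsilon+544C^2\alpha(k+1). \tag{6}$$

*Step 3: averaging.* For a nonempty integer interval $I\subset[1,n]$, put $S(I)=\sum_{u\in I\cap\mathcal U}D_u$. Let

$$M=\max_I\|S(I)\|/|I|^{2-s}.$$

We have $\|S(I)\|^2\le2\sum_{u\le u'}\langle D_u,D_{u'}\rangle$, with both indices in $I\cap\mathcal U$. Therefore (6) yields

$$\|S(I)\|^2\le2\sum_{u\in I\cap\mathcal U}\sum_{v>u}y_{u,v}\,\|S(I\cap[u,v))\|+2|I|^2\vartheta.$$

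Because $1\le s\le3/2$,

$$\|S(I\cap[u,v))\|\le M\min\{|I|,v-u\}^{2-s}\le M|I|^{3-2s}(v-u)^{s-1}.$$

It follows that $\|S(I)\|^2\le2M\tau|I|^{4-2s}+2|I|^2\vartheta$. Maximizing over $I$ gives $M^2\le2M\tau+2n^{2s-2}\vartheta$, and hence

$$M^2\le4\tau^2+4n^{2s-2}\vartheta.$$

Now let $h$ be the average over $u\in\mathcal U$ of $h_u+\sum_{u<v\le2n}Y_{u,v}$. It depends on at most $2nk\le p$ lags. The omitted terms $Y_{u,v}$ have $v-u>n$, so (5) gives

$$\|f-h\|\le(2M+\tau)\,n^{1-s}.$$

Thus $\|f-h\|^2\le K(C^2n^{-2s}+\vartheta)$ with $K$ absolute. Use $n\ge p/(4k)$ and let $\varepsilon\to0$. $\square$

### C A Family of One-Dependent Processes and Proof of Theorem 3.2

Densities in this sub-section are relative to the product of uniform laws on $[-1,1]$, and $E_0$ denotes expectation under that product. Let $\ell\ge2$, and let $F$ be a real function of the form

$$F(x)=\sum_{\nu\in\{-1,1\}^\ell}\hat F(\nu)e^{i\pi\nu\cdot x},\qquad\sum_\nu|\hat F(\nu)|\le\delta\le\frac{(2s\ell)^{-s}}{100}. \tag{7}$$

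Then $F$ integrates to zero in each variable separately.

We now index variables by time, and give the interval $[t-\ell+1,t]$ the weight $F_t=F(x_{t-\ell+1},\dots,x_t)$. For a finite integer interval $J$, let $Z_J$ be the sum, over all families of disjoint length-$\ell$ subintervals of $J$, of the product of their weights. The empty family contributes $1$. Thus $Z_J=1$ if $|J|<\ell$, and otherwise

$$Z_{[b,t]}=Z_{[b,t-1]}+F_t\,Z_{[b,t-\ell]}. \tag{8}$$

**LEMMA 7.1** *The functions $Z_J$ are the block densities of a stationary process with $\alpha(2)=0$. Furthermore:*

*(a) Deleting at most $\ell$ sites from one end of $J$ multiplies $Z_J$ by a factor in $[0.95,1.05]$.*

*(b) For $q\ge\ell-1$, the conditional density of $X_0$ given $q$ lags is $1+\Lambda F_0$, where $\Lambda=Z_{[-q,-\ell]}/Z_{[-q,-1]}$. Hence $m_q=\Lambda G$, where $G=\frac12\int_{-1}^1x_0F_0\,dx_0$. For $q<\ell-1$, we have $m_q=0$.*

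*(c) $m_q\in\Gamma_s(1)$ for every finite $q$.*

PROOF: For a series $g=\sum_\nu\hat g(\nu)e^{i\pi\nu\cdot x}$ with integer frequencies, put

$$\|g\|_*=\sum_\nu|\hat g(\nu)|\,e^{|\nu|/\ell}.$$

This is a Banach algebra norm that dominates the supremum norm, and $\|F_t\|_*\le e\delta$.

Fix $b$ and put $\varrho_t=Z_{[b,t-1]}/Z_{[b,t]}$. We show by induction that $Z_{[b,t]}>0$ and $\|\varrho_t-1\|_*\le4\delta$. Both claims are trivial for $t<b+\ell-1$. If they hold before time $t$, then every product $\Pi$ of at most $\ell$ earlier ratios satisfies

$$\|\Pi-1\|_*\le e^{4\ell\delta}-1\le0.05. \tag{9}$$

By (8),

$$Z_{[b,t]}/Z_{[b,t-1]}=1+F_t\,\varrho_{t-\ell+1}\cdots\varrho_{t-1}.$$

The last term has norm at most $1.05e\delta\le3\delta$. So $Z_{[b,t]}>0$, and the geometric series gives $\|\varrho_t-1\|_*\le3\delta/(1-3\delta)\le4\delta$. This completes the induction. Part (a) follows from (9) and its mirror image.

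Integrating $Z_J$ over $x_j$ removes every family that covers $j$, and leaves

$$Z_{J\cap(-\infty,j)}\,Z_{J\cap(j,\infty)}.$$

Taking $j$ to be an endpoint shows that the $Z_J$ are consistent probability densities. They are shift invariant, so they define a stationary process. Taking $j$ in the interior shows that $\alpha(2)=0$. Part (b) follows from (8).

Since $|\frac12\int_{-1}^1xe^{\pm i\pi x}dx|=1/\pi$, we have $\|m_q\|_*\le1.05e\delta/\pi\le\delta$. For $\nu\ne0$, we have $1\le(\pi|\nu|)^s\le(2s\ell)^se^{|\nu|/\ell}$. Together with (7), this proves (c). $\square$

The *maximal correlation* of two $\sigma$-algebras is the supremum of the correlations between square-integrable variables measurable with respect to them.

**LEMMA 7.2** *Let $F(x)=\delta\sin(\pi(x_1+\cdots+x_\ell))$, with $\delta$ as in (7). Then $\|m_\infty\|^2\ge\delta^2/20$, and the maximal correlation of $\sigma(X_i,\,i\le0)$ and $\sigma(X_i,\,i\ge1)$ is at most $2\delta$.*

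PROOF: For $q=\ell-1$ we have $\Lambda=1$, so

$$m_{\ell-1}=\frac\delta\pi\cos\big(\pi(X_{-1}+\cdots+X_{-\ell+1})\big).$$

These $\ell-1$ variables are independent and uniform. Hence $\|m_\infty\|^2\ge\|m_{\ell-1}\|^2=\delta^2/(2\pi^2)\ge\delta^2/20$.

Let $n\ge2\ell$. Let $\xi$ and $\zeta$ be bounded, real, centered functions of the observations in $[-n,0]$ and $[1,n]$, respectively. Put

$$u_j=e^{i\pi(x_{-j+1}+\cdots+x_0)},\qquad v_j=e^{i\pi(x_1+\cdots+x_{\ell-j})}.$$

At most one interval of a family contains both $0$ and $1$. Therefore

$$Z_{[-n,n]}-Z_{[-n,0]}Z_{[1,n]}=\delta\sum_{j=1}^{\ell-1}\operatorname{Im}(u_jv_j)\,Z_{[-n,-j]}\,Z_{[\ell-j+1,n]}, \tag{10}$$

and so

$$|E\xi\zeta|\le\delta\sum_{j=1}^{\ell-1}\big|E_0[\xi u_jZ_{[-n,-j]}]\big|\,\big|E_0[\zeta v_jZ_{[\ell-j+1,n]}]\big|. \tag{11}$$

Let $Q$ be the law of $(x_{-n},\dots,x_0)$ with density $Z_{[-n,-\ell]}$. Under $Q$, the last $\ell$ coordinates are uniform and independent of each other and of the rest. In particular, the $u_j$ are orthonormal in $L^2(Q)$. By (8),

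$$\frac{Z_{[-n,-j]}}{Z_{[-n,-\ell]}}=1+R_j,\qquad R_j=\sum_{t=-\ell+1}^{-j}F_t\,\frac{Z_{[-n,t-\ell]}}{Z_{[-n,-\ell]}}.$$

The summands are martingale differences under $Q$, bounded by $1.05\delta$. Thus $E_QR_j^2\le2\ell\delta^2$. The inequalities of Bessel and Cauchy–Schwarz, followed by Lemma 7.1(a), give

$$\Big(\sum_j\big|E_Q[\xi u_j(1+R_j)]\big|^2\Big)^{1/2}\le(1+\sqrt2\,\ell\delta)\,(E_Q\xi^2)^{1/2}\le1.1\|\xi\|.$$

The left side is the Euclidean norm of the first factors in (11). By reflection, the second factors have Euclidean norm at most $1.1\|\zeta\|$. Hence $|E\xi\zeta|\le2\delta\|\xi\|\|\zeta\|$. Bounded functions of finite blocks are dense in $L^2$, so the lemma follows. $\square$

PROOF OF THEOREM 3.2: Take $\ell=\lfloor p/k\rfloor+2\le3p/k$, so that (7) holds. Let $X^{(0)},\dots,X^{(k-1)}$ be independent copies of the process in Lemma 7.2. *Interleave* them by setting $X_{ik+j}=X_i^{(j)}$.

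A unit shift permutes the copies and shifts one of them, so the new process is stationary. Its predictor with $q$ lags is the predictor of one copy with $\lfloor q/k\rfloor$ lags, evaluated at $X_{-k},X_{-2k},\dots$. This gives (b). Any $p+1$ consecutive times contain at most $\ell-1$ sites of each copy, which together with Lemma 7.2 gives (c).

A gap of $k$ consecutive times removes a site from every copy, so $\alpha(k+1)=0$. Finally, we use the Csáki–Fischer theorem [6, Theorem 5.1]: for independent pairs of $\sigma$-algebras, the maximal correlation of the two joins is the largest of the individual maximal correlations. The past and future of the interleaved process therefore have maximal correlation at most $2\delta$. Indicators have variance at most $1/4$, so $\alpha(1)\le\delta$. This proves (a). $\square$

### D Proof of Theorem 4.2

Let $\phi$ be a $C^\infty$ function of period $4$ that equals $8|x|-6$ for $1/2\le|x|\le1$. Its Fourier series shows that $\phi\in\Gamma_{s,1}(C_s)$ for some $C_s\ge2$. Put

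$$L=\lfloor p/k\rfloor,\qquad\theta=1-\frac1{2L},\qquad\delta=\frac1{2C_sL}\le\frac14.$$

By interleaving $k$ independent copies, it suffices to construct a one-dependent example with $r(m_L,m_\infty)\ge\kappa L^{-3}$.

Let the variables $U_t$ be independent, with Lebesgue density $\cos^2(\pi u/2)$ on $[-1,1]$. Put

$$R_t=\tfrac34+\tfrac18(U_t-\theta U_{t-1})\in[\tfrac12,1].$$

Given all the $U_t$, let the signs $\epsilon_t$ be independent with means $\delta U_{t-1}/R_t$, and set $X_t=\epsilon_tR_t$. Each $X_t$ is a function of $U_{t-1}$, $U_t$, and an independent randomizer. The process is therefore stationary and one-dependent.

Since $\phi(X_t)=U_t-\theta U_{t-1}$, the infinite past determines $U_{-1}$, and

$$m_\infty=\delta U_{-1}=\delta\sum_{j\ge1}\theta^{j-1}\phi(X_{-j}).$$

The coefficients sum to $1/C_s$, so all partial sums lie in $\Gamma_s(1)$.

Use $z=U_{-L-1}$ and $(R_t,\epsilon_t)_{t=-L}^{-1}$ as coordinates. With the latter fixed, $U_t$ is affine in $z$, with slope $\theta^{t+L+1}\in[1/2,1]$. The joint density is proportional to

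$$\prod_{t=-L-1}^{-1}\cos^2(\pi U_t/2)\,1_{\{|U_t|\le1\}}\ \prod_{t=-L}^{-1}\big(1+\epsilon_t\delta U_{t-1}/R_t\big).$$

As a function of $z$, it is continuously differentiable and compactly supported. Let $S$ be its logarithmic derivative in $z$.

The first product contributes to $S$ a total of $L+1$ independent centered terms, each of variance at most $\pi^2$. The second contributes $L$ terms bounded by $1$, which are independent and centered given the $U_t$. Thus $ES^2\le21L$.

The function $m_L$ does not depend on $z$, so integration by parts gives

$$E[(m_L-m_\infty)S]=\delta\theta^L\ge\delta/2.$$

By the Cauchy–Schwarz inequality, $r(m_L,m_\infty)\ge\delta^2/(84L)\ge\kappa L^{-3}$. $\square$

### E Proofs of Corollaries 3.1 and 4.1

Under (D), apply Theorems 3.1, 3.2, 4.1, and 4.2 with the given $k$ and the largest permitted $\delta$.

Under (E) and (P), we may assume that $p$ is large. Indeed, $\Delta_s(p)\le1$, and Theorem 3.2 with $k=1$ and small $\delta$ gives $\Delta_s(p)>0$.

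Under (E), the upper bounds follow with $k=\lceil(3\ln p/c)^{1/\beta}\rceil$, for which $a(k)\le\bar\alpha p^{-3}$. For the lower bounds, take $k=\lfloor(\ln p/(2c))^{1/\beta}\rfloor$. Then $a(k)\ge\bar\alpha p^{-1/2}\ge k/p$, so the process of Theorem 3.2 with the largest permitted $\delta$ satisfies (E). In Corollary 4.1(c), the condition on $\bar\alpha$ admits every one-dependent process, so Theorem 4.2 applies with $k=1$.

Under (P), take $k=\lceil p^{1/(\gamma+1)}\rceil$. Both terms in Theorem 3.1 are $O(p^{-2\gamma/(\gamma+1)})$. Theorem 3.2 applies with $\delta=\min\{a(k),k/(600p)\}\asymp p^{-\gamma/(\gamma+1)}$. $\square$

### F Proof of Theorem 5.1

PROOF OF THE LOWER BOUND: Every function of $p$ lags has loss at least $r(m_p,m_\infty)$, so Corollary 3.1 supplies the first term. For the second, it suffices to treat $p=N$.

Let $\ell\ge3$ be the least integer with $M:=2^{\ell-2}\ge\sqrt N/\ell$. Then $\ell\asymp\ln N$ and $M\asymp\sqrt N/\ln N$. Put $\delta=1/(200\ell)$. Let $\nu$ range over the $M$ vectors in $\{-1,1\}^{\ell-1}$ with $\nu_1=1$. For independent fair signs $\sigma=(\sigma_\nu)$, apply Lemma 7.1 with $s=1$ and

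$$F_\sigma(z,x)=\frac\delta M\sum_\nu\sigma_\nu\sin(\pi\nu\cdot z+\pi x),\qquad G_\sigma(z)=\frac\delta{\pi M}\sum_\nu\sigma_\nu\cos(\pi\nu\cdot z).$$

The summands are orthogonal under $E_0$, so $E_0F_\sigma^2=\delta^2/(2M)$ and

$$V:=E_0G_\sigma^2=\frac{\delta^2}{2\pi^2M}\asymp\frac1{\sqrt N\ln N}.$$

The identity (10), with the weights $F_\sigma$ in place of $\delta\operatorname{Im}(u_jv_j)$, gives $\alpha(1)\le\ell E_0|F_\sigma|\le M^{-1/2}$. Hence (E) holds for large $N$.

Let $T$ consist of the sample together with lags $\ell,\dots,N$ of the independent copy. Let $z$ denote the last $\ell-1$ values of that copy's past. Any $\ell-1$ consecutive values are independent and uniform. So, by Lemma 7.1(b) and $\ln(1+y)\le y$, each observation adds at most $1.05^2E_0F_\sigma^2\le\delta^2/M$ to the relative entropy from the uniform law. The mutual information therefore satisfies

$$I(\sigma;T)\le2N\delta^2/M\le M/8.$$

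By Pinsker's inequality and the independence of the signs,

$$\sum_\nu E\big(E[\sigma_\nu|T]\big)^2\le2\sum_\nu I(\sigma_\nu;T)\le2I(\sigma;T)\le M/4.$$

Let $E_0$ now act on $z$ alone, with $(\sigma,T)$ fixed. Bessel's inequality gives

$$E\,E_0(\hat m-G_\sigma)^2\ge\frac VM\sum_\nu E\operatorname{Var}(\sigma_\nu|T)\ge\frac{3V}4.$$

Given $(\sigma,T)$, the density of $z$ is $1/\Lambda\ge0.95$. Also $m_N=\Lambda G_\sigma$ with $|\Lambda-1|\le1/20$. Hence the risk, averaged over $\sigma$, is at least

$$0.95\,E\,E_0(\hat m-\Lambda G_\sigma)^2\ge0.95\Big(\frac12\cdot\frac{3V}4-\frac V{400}\Big)\ge\frac V3.\qquad\square$$

We turn to the upper bound. Let $\mathcal G$ be a finite $1/N$-net, in the supremum norm, of $\{f\in\Gamma_{1,p}(C):|f(0)|\le3C\}$, chosen inside that set. Such a net exists because these functions are bounded by $4C$ and are $C$-Lipschitz for the maximum norm on the cube.

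**LEMMA 7.3** *Let $n,p\le N$ and $N\ge3$. Let $\epsilon_1,\dots,\epsilon_n$ be martingale differences bounded by $2$, and let $W_t\in[-1,1]^p$ be predictable. Put $T(g)=\sum_t\epsilon_tg(W_t)$. Then*

$$E\max_{f\in\mathcal G}|T(f)|\le K\sqrt n\ln N.$$

PROOF: Let $d=\lceil3\log_2N\rceil$. Let $\mathcal A_j$ consist of the products of $j^2$ factors, each of which is a monomial of degree at most $d$ or a function $e^{\pm ix_l/j}$. Its elements are bounded by $1$, and $\ln|\mathcal A_j|\le Kj^2\ln^2N$. Azuma's inequality and a union bound show that

$$\xi:=\max_{1\le j\le N}\ \max_{g\in\mathcal A_j}|T(g)|/j\qquad\text{satisfies}\qquad E\xi\le K\sqrt n\ln N.$$

Since $|T(1)|\le\xi$, it suffices by (2) to prove that, for all $w$,

$$|T(e^{iw\cdot x}-1)|\le K|w|(\xi+1). \tag{12}$$

For $|w|>N$, this is trivial. For $|w|\le1$, it follows from the Taylor expansion to degree $d$, whose coefficients have absolute sum at most $2|w|$ and whose remainder is at most $2|w|N^{-3}$.

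Otherwise, let $j=\lceil|w|\rceil$. Write $w\cdot x=jE'y$, where $E'$ averages over a random choice of $y\in\{0,\pm x_1,\dots,\pm x_p\}$ whose law depends only on $w$. Then

$$e^{iw\cdot x/j^2}=E'e^{iy/j}+\sum_{l\ge2}\frac{(i/j)^l}{l!}\big\{(E'y)^l-E'y^l\big\}.$$

The right side is a combination of exponentials and monomials whose coefficients have absolute sum at most $1+2/j^2$. Truncate it at $l=d$, with error at most $4N^{-3}$, and raise it to the power $j^2$. This expresses $e^{iw\cdot x}$, up to an error $K/N$, as a combination of elements of $\mathcal A_j$ with absolute coefficient sum at most $e^2$. Since $j\le2|w|$, (12) follows. $\square$

We also need the following case of Srebro, Sridharan, and Tewari [16, Theorem 1]. Let $\mathcal G$ be bounded by $B$, fix $h\in\mathcal G$, and let $W_1,\dots,W_n$ be i.i.d. Let $\mathfrak R_n$ be the supremum, over all $n$-tuples of points, of the Rademacher average of $\mathcal G$. Then, with probability at least $1-e^{-y}$, every $f\in\mathcal G$ satisfies

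$$\|f-h\|^2\le\frac2n\sum_{i=1}^n(f-h)^2(W_i)+K\Big(\mathfrak R_n^2\ln^3n+\frac{B^2(1+y)}n\Big). \tag{13}$$

For our class, Lemma 7.3 gives $\mathfrak R_n\le K\ln N/\sqrt n$.

PROOF OF THE UPPER BOUND: Replacing $p$ by $\min\{p,\lceil N^{1/4}\rceil\}$, we may assume $p\le2N^{1/4}$. By Theorem 3.1 and $\beta\ge1/2$, there is a function in $\Gamma_{1,p}(C)$ with error at most $K(\ln N)^4/p^2$. Replace it by zero if its error exceeds $1$. Its value at the origin is then at most $3C$ in absolute value, so some $h\in\mathcal G$ has

$$A:=r(h,m_\infty)\le K(\ln N)^4/p^2.$$

Put $g=\lceil K_0\sqrt N\ln^2N\rceil$ and $n=\lfloor(N-p)/g\rfloor$. Since $\beta\ge1/2$, we can choose the constant $K_0$ so that, for large $N$,

$$N^p\,\alpha(g-p)\le N^{-2}. \tag{14}$$

Write $W_t=(X_{t-1},\dots,X_{t-p})$. Let $\hat m$ minimize $\sum_t[X_t-f(W_t)]^2$ over $f\in\mathcal G$, where $p<t\le p+ng$. Let $\|\cdot\|_N$ be the empirical norm over these times, and let $M_t$ be the conditional mean of $X_t$ given its infinite past. The definition of $\hat m$ implies

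$$\|\hat m-M\|_N^2\le\|h-M\|_N^2+\frac2{ng}\sum_t(X_t-M_t)(\hat m-h)(W_t).$$

Lemma 7.3 therefore gives

$$E\|\hat m-h\|_N^2\le4A+K\ln N/\sqrt N. \tag{15}$$

Split the times into $g$ residue classes modulo $g$, each with $n$ elements. For one class, put

$$\Xi=\max_{f\in\mathcal G}\Big\{\|f-h\|^2-\frac2n\sum_t(f-h)^2(W_t)\Big\}.$$

The variable $\Xi$ is bounded by $K$. Rounding every coordinate to a grid of $N$ points changes it by at most $K/N$.

A rounded window takes at most $N^p$ values. Summing the mixing inequality over these values, one window at a time, shows that the joint law of the $n$ rounded windows is within $4nN^p\alpha(g-p)$ of the product of its marginals in total variation. By (14), $E\Xi$ therefore differs by at most $K/N$ from its value for independent windows. Integrating (13) now gives $E\Xi\le K(\ln N)^5/n$.

Averaging over the $g$ classes, we obtain

$$E[r(\hat m,h)]\le2E\|\hat m-h\|_N^2+K(\ln N)^7/\sqrt N.$$

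Together with (15) and $r(\hat m,m_\infty)\le2r(\hat m,h)+2A$, this proves the theorem. $\square$
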